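# A Square-Root Law for Joint-Sparse Recovery from Multiple Measurement Vectors with Inexact Prior Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n\times l$ matrix from $m$ measurements per column. The decoder holds prior information that is arbitrarily wrong on $k$ unknown rows and has an error $E$, of stable rank $r$, on the other rows. We ask when the total squared error of the reconstruction can be made smaller than $\|E\|_F^2$ with probability tending to one. Every nonadaptive random sensing matrix and every decoder is allowed.

Assume that $k\to\infty$, that $k/n$ stays bounded away from one, and that $r=o(n)$. We prove that the critical $m$ has order $\sqrt{kn(1+\log(en/k)/r)}$. If $r\gg\log(en/k)$, it is asymptotic to the root of $m(m-k)=k(n-k)$. If $r\ll\log(en/k)$, it is asymptotic to $\sqrt{kn\log(n/k)/r}$. When $k<m<n$ grow in fixed proportions and $r\to\infty$, the optimal ratio of the two squared errors is asymptotic to $\frac{m(n-m)}{(m-k)(n-k)}$. The thresholds are attained in polynomial time when $k/n$ is small, and by exhaustive search otherwise.

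## 1. Introduction

### 1.1 Background and Problem Definition

In the multiple measurement vector (MMV) model, a matrix $X_0\in\mathbb R^{n\times l}$ is observed through $Y=AX_0$, where $A\in\mathbb R^{m\times n}$. Hu *et al.* [1], following the single-vector analysis of Mota *et al.* [2], give the decoder a guess $W$ of $X_0$ and study exact recovery by

$$(\mathrm{ML1P})\qquad \min_X\ \|X\|_{2,1}+\lambda\|X-W\|_{2,1}\quad\text{s.t.}\quad Y=AX .$$

Their motivation is distributed compressive video sensing [3], where $W$ is an earlier reconstruction. The same is true in recursive recovery [4].

The analysis in [1] sorts the rows according to whether $W$ agrees with $X_0$ exactly. A reconstruction, however, usually has a small error on every row. If the decoder amplifies this error, its output is worse prior information than its input. We therefore ask how many measurements are needed to repair the rows that have changed and also reduce the inherited error.

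An *instance* is a triple $(X_0,W,\Lambda)$, where $\Lambda$ is a set of $k$ rows unknown to the decoder. We write

$$V=X_0-W=S+E,$$

where $S$ is supported on $\Lambda$ and $E$ on its complement. No assumption is made on $S$, and $X_0$ need not be sparse. The instance has *stable rank at least $r$* if $\|E\|_F^2\ge r\|E\|^2$, where $\|\cdot\|$ is the spectral norm. Every instance has stable rank at least $1$. White errors across $l\ll n-k$ signals have stable rank close to $l$.

A *scheme* consists of a random matrix $A$, drawn independently of the instance, and a decoder that computes $\hat X$ from $Y$, $W$, $k$ and the random choices that define $A$. We compare $\|\hat X-X_0\|_F^2$ with $\|E\|_F^2$.

For $l=1$ and $W=0$ this is instance optimality in probability [5]. There, a ratio of $1+\epsilon$ is attainable with $O(\epsilon^{-1}k\log(n/k))$ measurements [6, 7]. Price and Woodruff [8] proved a lower bound of the same order for $\epsilon>\sqrt{k\log n/n}$. Their restriction already points to a square-root scale, but it excludes ratios of one or less, and the constants are not determined.

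For several vectors, Lounici *et al.* [9] found the order of the minimax error in noisy group-sparse regression. Dey and Donoho [10] used message passing to show that exact recovery approaches the limit $m=k$ as $l$ grows. Sharp noise amplification factors have been studied for known signal distributions [11] and for known supports [12]. In our problem neither is known, and the sensing matrix is also optimized.

### 1.2 Contributions of This Paper

Put

$$L=\log\frac{en}{k},\qquad \rho(\mu)=\frac{\mu\,(n-\mu)}{(\mu-k)(n-k)}\quad(k<\mu\le n).$$

The function $\rho$ is decreasing, and $\rho(\mu)=1$ exactly when $\mu(\mu-k)=k(n-k)$. Fix a small $\eta>0$ and let $k$ be large.

- **The optimal error for many vectors.** Suppose that $m\ge CkL$, or that $k$ is proportional to $n$ and $k<(1-\eta)m$. For every $l$ and every instance, a Gaussian matrix gives
$$\|\hat X-X_0\|_F^2\le\rho((1-\eta)m)\,\|E\|_F^2+C\,\frac{kL}{m}\,\|E\|^2$$
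with high probability (Theorems 4.1 and 4.2). The decoder runs in polynomial time in the first case. No scheme can guarantee the ratio $\rho((1+\eta)m)$, even if it is told $\Lambda$ (Theorem 3.1).
- **The optimal error for few vectors.** When $kL^3\ll m\ll n$, random column weights reduce the last term to $(1+\eta)\frac{kL}{m}\|E\|^2$, at an extra cost of $O(k/m)\|E\|_F^2$ (Theorem 4.3). Theorem 3.3 gives a lower bound with the same leading constant.
- **The phase transition.** These bounds yield the thresholds stated in the abstract (Theorem 5.2). In particular, if $k/n\to0$, then $(1+\eta)\sqrt{knL}$ fresh measurements per frame allow reconstructions to be reused for exponentially many (in $k$) frames without a key frame (Corollary 5.3).

Our lower bounds show that the failure probability is bounded away from zero. We do not claim that it tends to one.

### 1.3 Notations

The $i$th row of a matrix $H$ is $h^i$, and $\|h^i\|$ is its Euclidean norm. For an $n\times l$ matrix, $H_T$ keeps the rows in $T$ and sets the others to zero. For a sensing matrix, $A_T$ is the submatrix of *columns* in $T$. The *energy* of a set of rows is their squared Frobenius norm. We put $R=kL/m$, and logarithms are natural.

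The letters $C,c$ denote positive constants that may change from line to line and never depend on $n,m,k,l$. Subscripts show dependence on auxiliary parameters, and $O(\cdot)$ hides absolute constants. *With high probability* (w.h.p.) means with probability at least $1-Ce^{-k/C}$, so in such statements we may assume that $k$ is large.

## 2. Gaussian Estimates

Let $G\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries. Let $\Pi$ be a uniformly random orthogonal projection of rank $m$ in $\mathbb R^n$. Fix a matrix $B$, a set $T$ and $u\ge1$. Each of the following standard facts holds with probability at least $1-Ce^{-u}$ (see [13]).

**(F1)** If $g$ is a Gaussian vector, with any mean, whose covariance has norm $\sigma^2$, then $\big|\|g\|-(\mathbb E\|g\|^2)^{1/2}\big|\le(1+\sqrt{2u})\sigma$. In particular, $\big|\|GB\|_F-\|B\|_F\big|\le3\sqrt{u/m}\,\|B\|$.

**(F2)** $\|GB\|\le(1+\sqrt{2u/m})\|B\|+\|B\|_F/\sqrt m$.

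**(F3)** If $|T|\le u\le m$, then $\|G_T^\top G_T-I\|\le C\sqrt{u/m}$.

**(F4)** $\big|\|\Pi B\|_F-\sqrt{m/n}\,\|B\|_F\big|\le C\sqrt{u/n}\,\|B\|$. If $|T|\le u\le m$, then $\Pi$ has norm at most $C\sqrt{m/n}$ on vectors supported in $T$.

The next lemma shows that back-projection noise has a size governed by $\|B\|_F$ and fluctuations governed mainly by $\|B\|$. This is where many measurement vectors help.

**Lemma 2.1.** *(Back-projection noise)* Fix $B,U\in\mathbb R^{n\times l}$ and $T$ with $|T|\le u\le m$. Put $\Omega=G^\top GB-B$ and $\tau=\|B\|_F/\sqrt m$. With probability at least $1-Ce^{-u}$,

$$\Big|\|(U+\Omega)_T\|_F-\sqrt{\|U_T\|_F^2+|T|\tau^2}\Big|\le\sqrt{\tfrac um}\Big[\big(\sqrt2+C\sqrt{\tfrac um}\big)\|B\|+C\|B_T\|_F\Big]+C\tau .$$

*Proof.* On the rows in $T$ we have $\Omega=(G_T^\top G_T-I)B_T+G_T^\top Q$, where $Q=GB_{T^c}$ is independent of $G_T$. By (F3), the first term has Frobenius norm at most $C\sqrt{u/m}\|B_T\|_F$.

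Given $Q$, the second term has independent $N(0,Q^\top Q/m)$ rows. By (F1), $\|U_T+G_T^\top Q\|_F$ is within $(1+\sqrt{2u})\|Q\|/\sqrt m$ of $(\|U_T\|_F^2+|T|\|Q\|_F^2/m)^{1/2}$. Finally, (F1) and (F2) give

$$\big|\|Q\|_F-\|B\|_F\big|\le\|B_T\|_F+3\sqrt{u/m}\|B\|,\qquad\|Q\|\le(1+\sqrt{2u/m})\|B\|+\tau .$$

Substituting these bounds proves the lemma. ∎

We also need a rough first estimate. We use hard thresholding pursuit [14]. Iteration counts that depend only on $k$ were obtained in [15].

**Lemma 2.2.** *(Pilot estimate)* Let $CkL\le m\le n$. From $G$ and $GV$ one can compute in polynomial time a matrix $\tilde V$ with at most $k$ nonzero rows such that, w.h.p.,

$$\|\tilde V-S\|_F^2\le C\Big(\max_{|T|\le2k}\|E_T\|_F^2+\frac km\|E\|_F^2+\frac{kL}m\|E\|^2\Big).$$

*Proof.* Put $\nu=\max_{|T|\le2k}\|(G^\top GE)_T\|_F$. Take $u=4kL$ and apply a union bound over $T$. Lemma 2.1 with $B=U=E$ bounds $\nu^2$ by the right side above. Also, (F3) gives $\|G_T^\top G_T-I\|\le1/20$ for all $|T|\le3k$.

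Start from $U_0=0$. Let $T_{t+1}$ index the $k$ largest rows of $Z=U_t+G^\top G(V-U_t)$. Let $U_{t+1}$ be the least-squares fit to $GV$ supported on $T_{t+1}$. Put $d_t=\|U_t-S\|_F$. The choice of $T_{t+1}$ gives

$$\|S_{T_{t+1}^c}\|_F\le\sqrt2\,\|(Z-S)_{\Lambda\cup T_{t+1}}\|_F\le\sqrt2\,(d_t/20+\nu).$$

The normal equations give

$$d_{t+1}\le\|S_{T_{t+1}^c}\|_F+d_{t+1}/20+\nu .$$

Hence $d_{t+1}\le d_t/4+3\nu$.

As long as $d_t>12\nu$, we have $d_{t+1}\le d_t/2$ and $d_t/2\le\|S_{T_t^c}\|_F\le d_t$. Some row of $S$ then has its norm in $[d_t/(2\sqrt k),d_t]$. A given row can do this for at most $2+\log_2k$ values of $t$. So $d_t\le12\nu$ within $k(3+\log_2k)$ iterations, and this inequality persists afterwards. ∎

## 3. Lower Bounds for Every Scheme

In this section we may assume that $A$ has $m$ orthonormal rows. Row operations preserve the information in $Y$, and extra rows only help the decoder. All hard instances have $W=0$, so the bounds also hold if the encoder knows $W$.

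**Theorem 3.1.** *(Cost of estimating the changed rows)* For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $1/c\le k\le m\le n/(1+\eta)$, and let $r\le\min(l,cn)$ be a positive integer. Every scheme has an instance of stable rank at least $(1-\eta)r$ on which, with probability at least $c$,

$$\|\hat X-X_0\|_F^2>\rho((1+\eta)m)\,\|E\|_F^2 .$$

*Proof.* Draw $\Lambda$ uniformly and reveal it to the decoder. In the first $r$ columns of $X_0$, take independent entries that are $N(0,\sigma^2)$ on $\Lambda$ and $N(0,1)$ elsewhere. Set the other columns to zero.

Let $D$ be the covariance of one of these $r$ columns, and let the columns of $N$ be an orthonormal basis of $\ker A$. Given $(A,\Lambda,Y)$, the $r$ columns are independent Gaussians with covariance $\Sigma=N(N^\top D^{-1}N)^{-1}N^\top$. Since $NN^\top=I-A^\top A$, as $\sigma\to\infty$ the trace of $\Sigma$ increases to

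$$t=n-m-k+\operatorname{tr}(A_\Lambda^\top A_\Lambda)^{-1}.$$

Here $t=\infty$ if $A_\Lambda$ is rank deficient.

For $i\in\Lambda$, let $d_i$ be the squared distance from column $i$ of $A$ to the span of the other columns in $\Lambda$. In the full-rank case,

$$\operatorname{tr}(A_\Lambda^\top A_\Lambda)^{-1}=\sum_{i\in\Lambda}\frac1{d_i}\ge\frac{k^2}{\sum_{i\in\Lambda}d_i}.$$

Because $AA^\top=I$, the squared distances from all $n$ columns to a subspace of dimension $k-1$ add up to $m-k+1$. Conditioning on $\Lambda\setminus\{i\}$ therefore gives

$$\mathbb E\Big[\mathbf 1_{\{t<\infty\}}\sum_{i\in\Lambda}d_i\Big]\le\frac{k(m-k+1)}{n-k+1}.$$

For large $k$ we have $(1+\eta/2)(m-k+1)\le m-k+\eta m/2$. By Markov's inequality, with probability at least $\eta/4$,

$$t\ge t_0:=n-m-k+\frac{k(n-k)}{m-k+\eta m/2}.$$

Fix $\sigma$ so large that $\operatorname{tr}\Sigma\ge t_0-1$ with probability at least $\eta/5$.

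A Gaussian quadratic form has kurtosis at most $15$, so it is at least its mean with probability at least $1/60$. By Anderson's inequality [16], a ball of given radius has the largest Gaussian measure when it is centered at the mean. Thus $\|\hat X-X_0\|_F^2\ge r(t_0-1)$ with probability at least $\eta/300$.

Put $\rho_+=\rho((1+\eta)m)$, so that $\rho_+\le2/\eta$. The identity $(n-k)\rho(\mu)=n-\mu-k+k(n-k)/(\mu-k)$ gives

$$t_0-(n-k)\rho_+\ge\eta m+\frac{\eta k(n-k)}{8m}\ge\frac\eta2\sqrt{k(n-k)} .$$

The variable $\|E\|_F^2$ is chi-squared with $r(n-k)$ degrees of freedom. By Chebyshev's inequality, $\rho_+\|E\|_F^2<r(t_0-1)$ except with probability $O(\eta^{-4}/k)$.

Since $n-k\ge\eta n/2$, (F1) and (F2) show that the stable rank is at least $(1-\eta)r$, except with a probability that tends to zero with $c$. Averaging over the random instance gives a fixed instance with the stated property. ∎

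The second lower bound accounts for the search for $\Lambda$. A scheme must work for all amplitudes of $S$ at once, so we compare a range of signal-to-noise ratios. The argument follows the spirit of Bergmans' converse for the Gaussian broadcast channel [17].

We use two known facts, in which $g$ is standard Gaussian in $\mathbb R^m$.

- If $z$ is bounded and independent of $g$, the derivative in $x$ of $I(z;\sqrt x z+g)$ is half the minimum mean squared error of estimating $z$. This error is nonincreasing in $x$ [18].
- A smooth density on $\mathbb R^m$ with finite variance and Fisher information $J$ has differential entropy at least $h(g)+(m-J)/2$. This is the Gaussian logarithmic Sobolev inequality [19].

**Lemma 3.2.** *(Support recovery across amplitudes)* Fix $A$ with orthonormal rows. Let $\xi$ be the indicator vector of a uniformly random $k$-set, and put

$$z=\sqrt{n/k}\,A\xi,\qquad y_x=\sqrt x\,z+g,\qquad u(x)=\tfrac1k\,\mathbb E\big\|\xi-\mathbb E[\xi|y_x]\big\|^2 .$$

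For all $a>0$ and $\gamma\in(0,1/2)$,

$$kL\int_a^{a/\gamma}(1-u(x))\frac{a\,dx}{x^2}\le\Big(\frac12+2\gamma\Big)ma+C_\gamma k .$$

*Proof.* Put $\mathcal I(x)=I(\xi;y_x)$ and $\varphi(x)=\mathbb E\|z-\mathbb E[z|y_x]\|^2$. Then $\mathcal I'=\varphi/2$. Also $\varphi\le m$, because $\operatorname{Cov}\xi\preceq(k/n)I$.

Fix $x$ and write $y=y_x$. Draw $\xi'$ from the posterior of $\xi$, independently of $\xi$ given $y$. Let $M$ be the intersection of the two supports. Then $\mathbb E|M|=k(1-u(x))$. Since $\mathbb P(M=D)\le(k/n)^{|D|}$ for every set $D$, we have $H(M)\ge k(1-u(x))(L-1)$. On the other hand,

$$H(M|y)\le H(M|\xi)+H(M|\xi')+I(\xi;\xi'|y)\le2k .$$

It follows that $I(M;y)\ge kL(1-u(x))-3k$.

Next we compute the Fisher information of $y$ given $M$. Put $\hat z=\mathbb E[z|y]$. The score of $y$ is $-\mathbb E[g|y]$, whose mean square is $m-x\varphi(x)$. We have $\nabla_y\log\mathbb P(\xi|y)=\sqrt x(z-\hat z)$, and $M$ is symmetric in $\xi$ and $\xi'$. Hence

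$$\nabla_y\log\mathbb P(M|y)=2\sqrt x\,\big(\mathbb E[z|y,M]-\hat z\big).$$

This vector has mean zero given $y$. The conditional Fisher information is therefore $m-x\varphi(x)+4x\Delta(x)$, where $\Delta(x)=\mathbb E\|\mathbb E[z|y,M]-\hat z\|^2$. Apply the logarithmic Sobolev inequality in $\mathcal I(x)=I(M;y)+h(y|M)-h(g)$ to obtain

$$\mathcal I(x)-x\mathcal I'(x)\ge kL(1-u(x))-3k-2x\Delta(x).\tag{1}$$

To bound $\Delta$, add an observation $y'=\sqrt t\,z+g'$ with fresh noise $g'$. Then

$$\tfrac t2\varphi(x+t)\le I(z;y'|y)\le H(M|y)+I(z;y'|y,M)\le2k+\tfrac t2\big(\varphi(x)-\Delta(x)\big).$$

So $\Delta(x)\le\varphi(x)-\varphi(x+t)+4k/t$. Take $t=\gamma a$. Since $\int_a^\infty(\varphi(x)-\varphi(x+t))\,dx\le tm$,

$$\int_a^{a/\gamma}\frac{\Delta(x)}x\,dx\le\gamma m+\frac{4k\log(1/\gamma)}{\gamma a}.$$

Now divide (1) by $x^2$ and integrate over $[a,a/\gamma]$. The left side is the integral of $-(\mathcal I(x)/x)'$, which is at most $\mathcal I(a)/a\le m/2$. Multiplying by $a$ gives the claim. ∎

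**Theorem 3.3.** *(Cost of locating the changed rows)* For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $1/c\le k\le m\le cn$, let $r\le\min(l,cn)$ be a positive integer, and let $b\ge0$ satisfy

$$b+\frac{rm}n\le(1-\eta)\frac{kL}m .$$

Every scheme has an instance of stable rank at least $(1-\eta)r$ on which $\|\hat X-X_0\|_F^2>\|E\|_F^2+b\|E\|^2$ with probability at least $c$.

*Proof.* Suppose that some scheme has no such instance. Let $\gamma$ be a small multiple of $\eta$, let $c$ be small in terms of $\gamma$, and put $a=(1-\eta/2)R$.

For $x\in[a,a/\gamma]$, take $X_0=S_x+\Gamma/\sqrt n$ and $\Lambda=\operatorname{supp}\xi$. Here $S_x$ has first column $\sqrt{x/k}\,\xi$, the first $r$ columns of $\Gamma$ are standard Gaussian, and all other columns of both matrices are zero. The first column of $\sqrt n\,Y$ is $y_x$. The remaining columns are independent of $(\xi,y_x)$.

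Put $\Pi=A^\top A$ and $U=(I-\Pi)(\hat X-S_x)$. We have

$$\|\hat X-X_0\|_F\ge\|U-(I-\Pi)\Gamma/\sqrt n\|_F,\qquad\|E\|_F^2\le\|\Gamma\|_F^2/n .$$

Whenever the squared error is at most $\|E\|_F^2+b\|E\|^2$, it follows that

$$\|U\|_F^2\le\|\Pi\Gamma\|_F^2/n+b\|E\|^2+2\langle U,\Gamma\rangle/\sqrt n.\tag{2}$$

Given $A$, the matrix $U$ is independent of $(I-\Pi)\Gamma$. So with probability $1-O(\gamma)$ the stable rank is at least $(1-\eta)r$, inequality (2) holds, and

$$\|\Pi\Gamma\|_F^2\le(1+\gamma)rm,\qquad\|E\|^2\le1+\gamma,\qquad\langle U,\Gamma\rangle\le\|U\|_F/\gamma .$$

Since $R\ge1/(c^2n)$, these bounds imply $\|U\|_F^2\le a$.

The decoder thus provides an estimate of $(I-\Pi)\xi$ whose squared error is at most $ka/x$ with probability $1-O(\gamma)$. After projection onto the ball of radius $\sqrt k$, the squared error is also never more than $4k$. The remaining component $\Pi\xi$ has total variance at most $km/n$. Hence the average of $u(x)$ over $A$ is at most $a/x+O(\gamma)$. Averaging Lemma 3.2 over $A$ gives

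$$\Big(\frac12-O(\gamma)\Big)kL\le\Big(\frac12+2\gamma\Big)\Big(1-\frac\eta2\Big)kL+C_\gamma k .$$

This is false for our choice of constants, because $L\ge\log(1/c)$. ∎

## 4. Schemes That Attain the Bounds

Each decoder below uses $AV=Y-AW$ to form an estimate $\hat V$ and returns $\hat X=W+\hat V$. When $A$ is split into blocks of rows, each Gaussian block is normalized as in Section 2.

### 4.1 Gaussian Matrices

The first decoder keeps slightly more than $k$ rows. The energy recovered from the extra rows pays for errors in the selection, an idea used for one vector in [8].

**Theorem 4.1.** *(Polynomial-time recovery)* For every $\eta\in(0,1)$ there is $C$ with the following property. If $CkL\le m\le n$ and $A$ is Gaussian, there is a polynomial-time decoder such that, for every $l$ and every instance, w.h.p.

$$\|\hat X-X_0\|_F^2\le\rho((1-\eta)m)\|E\|_F^2+C\frac{kL}m\|E\|^2 .$$

*Proof.* Let $\gamma$ be a small multiple of $\eta$. By the choice of $C$, we may assume that $R$ and $1/k$ are small in terms of $\gamma$. Put $s=k+\lceil\gamma k\rceil$. The decoder has three steps.

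1. Compute $\tilde V$ by Lemma 2.2 from the first $\lceil\gamma m\rceil$ rows of $A$.
2. With $G$ the remaining $m_2$ rows, form $Z=\tilde V+G^\top G(V-\tilde V)$. Let $T$ index the $s$ largest rows of $Z$.
3. Output $\hat V=Z_T+\Pi(V-Z_T)$, where $\Pi$ projects onto the row space of $A$.

Let $\Lambda'$ consist of $\Lambda$ and the $\lceil\gamma k\rceil$ largest rows of $V$ outside $\Lambda$. Let $q$ be the energy of these extra rows. Any $2k$ rows of $E$ have energy at most $2q/\gamma$. Put

$$B=V-\tilde V,\qquad\mathcal E=q+\tfrac km\|E\|_F^2+\|E\|^2 .$$

Lemma 2.2 gives $\|B-E\|_F^2\le C_\gamma\mathcal E$. Consequently,

$$\|B\|^2+\max_{|J|\le s}\|B_J\|_F^2\le C_\gamma\mathcal E,\qquad\|B\|_F^2\le(1+\gamma)\|E\|_F^2+C_\gamma\mathcal E .$$

We have $Z=V+\Omega$ with $\Omega=G^\top GB-B$, and $G$ is independent of $B$. Apply Lemma 2.1 with $u=3kL$ to $U=0$ and $U=V$. With $\tau^2=\|B\|_F^2/m_2$, w.h.p. every $|J|\le s$ satisfies

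$$\Big|\|(U+\Omega)_J\|_F-\sqrt{\|U_J\|_F^2+|J|\tau^2}\Big|\le\zeta,\qquad\zeta^2\le C_\gamma R\,\mathcal E+O(\tau^2).\tag{3}$$

The sets $J_1=\Lambda'\setminus T$ and $J_2=T\setminus\Lambda'$ have equal size, and $\|Z_{J_1}\|_F\le\|Z_{J_2}\|_F$. So (3) gives

$$\|V_{J_1}\|_F^2-\|V_{J_2}\|_F^2\le4\zeta\sqrt{2q/\gamma+s\tau^2}+4\zeta^2\le q/2+\gamma s\tau^2+C_\gamma\zeta^2 .$$

It also gives $\|\Omega_T\|_F^2\le(1+\gamma)s\tau^2+C_\gamma\zeta^2$. For $F=V-Z_T$ we obtain

$$\begin{aligned}\|F\|_F^2&=\|E\|_F^2-q+\|V_{J_1}\|_F^2-\|V_{J_2}\|_F^2+\|\Omega_T\|_F^2\\&\le\|E\|_F^2-q/2+(1+O(\gamma))\tfrac km\|E\|_F^2+C_\gamma R\,\mathcal E\\&\le\big(1+(1+O(\gamma))\tfrac km\big)\|E\|_F^2+C_\gamma R\|E\|^2 .\end{aligned}\tag{4}$$

The last line uses $C_\gamma R\le\gamma$. The same bounds show that $\|F\|_F\le2\|E\|_F$ and $\|\Omega_T\|_F\le\gamma\|E\|_F$.

Finally, $F=V_{T^c}-\Omega_T$. By (F4) and a union bound over all possible $T$,

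$$\|\Pi F\|_F\ge\sqrt{m/n}\,\big(\|F\|_F-O(\gamma)\|E\|_F\big).$$

The output error is $(I-\Pi)F$. By (4), its squared norm is at most

$$\Big[\rho_0(m)+O(\gamma)\Big(\frac km+\frac mn\Big)\Big]\|E\|_F^2+C_\gamma R\|E\|^2,$$

where $\rho_0(\mu)=(1+k/\mu)(1-\mu/n)$. We have $\rho_0\le\rho$ and $\rho_0((1-\eta)m)\ge\rho_0(m)+\eta(k/m+m/n)$. This proves the theorem. ∎

At linear sparsity, a bound of the same form holds down to $m$ just above $k$.

**Theorem 4.2.** *(Linear sparsity)* For all $\eta,\kappa\in(0,1)$ there is $C$ with the following property. If $\kappa n\le k<(1-\eta)m$, $m\le n$ and $A$ is Gaussian, there is an exhaustive-search decoder such that, for every $l$ and every instance, w.h.p.

$$\|\hat X-X_0\|_F^2\le\rho((1-\eta)m)\|E\|_F^2+C\|E\|^2 .$$

*Proof.* Constants in this proof may depend on $\eta$ and $\kappa$. Split $A$ into $G$, with $m_1=\lceil(1-\eta/2)m\rceil$ rows, and a validation block $G'$. Each of $m_1-k$, $m-m_1$ and $n-k$ is at least $cn$.

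For $|T|=k$, let $Q_T$ project onto the orthogonal complement of the range of $G_T$. The decoder computes

$$\hat V(T)=\arg\min\{\|U_{T^c}\|_F:GU=GV\},\qquad\pi(T)=\|Q_TGV\| .$$

Put $F(T)=V-\hat V(T)$. On $T^c$, its columns are the orthogonal projections of those of $V_{T^c}$ onto $\ker(Q_TG_{T^c})$. On $T$, it equals $-G_T^{+}G\,F(T)_{T^c}$.

We use two small-ball bounds. The first is $\mathbb P(\chi_p\le t\sqrt p)\le(\sqrt e\,t)^p$. The second [20, Proposition 10.4] is, in our normalization and for $t\ge1$,

$$\mathbb P\Big(\|G_T^+\|\ge\frac{e\,m_1t}{m_1-k+1}\Big)\le t^{-(m_1-k+1)} .$$

Apply the first to $Q_TGVv$, where $v$ is a top right singular vector of $V_{T^c}$. With suitable constants $t$, both bounds survive a union over the at most $2^n$ sets $T$. Also $\|G\|\le C$ w.h.p. Hence, w.h.p., every $T$ satisfies

$$c\|V_{T^c}\|\le\pi(T)\le C\|V_{T^c}\|,\qquad\|G_T^+\|\le C,\qquad\|F(T)\|\le C\pi(T).$$

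By (F1) with $u=2n$, there is a constant $C_1$ such that, w.h.p.,

$$\big|\|G'F(T)\|_F-\|F(T)\|_F\big|\le C_1\pi(T)\quad\text{for all }T.$$

The decoder chooses $\hat T$ to minimize the observable quantity $\|G'F(T)\|_F+C_1\pi(T)$, and outputs $\hat V(\hat T)$. Then

$$\|F(\hat T)\|_F\le\|F(\Lambda)\|_F+2C_1\pi(\Lambda)\le\|F(\Lambda)\|_F+C\|E\| .$$

It remains to bound $F=F(\Lambda)$. The kernel of $Q_\Lambda G_{\Lambda^c}$ is a uniformly random subspace of dimension $n-m_1$ in $\mathbb R^{n-k}$. By (F4),

$$\|F_{\Lambda^c}\|_F\le\sqrt{\tfrac{n-m_1}{n-k}}\,\|E\|_F+C\|E\| .$$

Given $G_\Lambda$ and $Q_\Lambda G_{\Lambda^c}$, the matrix $F_\Lambda$ is Gaussian. By (F1),

$$\|F_\Lambda\|_F\le m_1^{-1/2}\|G_\Lambda^+\|_F\|F_{\Lambda^c}\|_F+C\|E\| .$$

Each diagonal entry of $(G_\Lambda^\top G_\Lambda)^{-1}$ has the law of $m_1/\chi^2_{m_1-k+1}$. So for fixed $\gamma>0$, w.h.p. $\|G_\Lambda^+\|_F^2/m_1\le(1+\gamma)k/(m_1-k)$. Together, these bounds give

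$$\|F(\hat T)\|_F^2\le(1+\gamma)^2\rho(m_1)\|E\|_F^2+C_\gamma\|E\|^2 .$$

Since $\rho((1-\eta)m)\ge(1+\eta\kappa/2)\rho(m_1)$, a small enough $\gamma$ completes the proof. ∎

### 4.2 Random Column Weights

When the stable rank is small, the main loss comes from rows of $S$ just below the detection threshold. We give each column of $A$ a random power $p$, so that an instance cannot place all these rows at the threshold. If $p$ is uniform on $[0,2]$, a row of any energy $x$ has expected loss $x\,\mathbb P(px\le\theta)\le\theta/2$.

Unequal powers are familiar from random access and superposition codes [21, 22]. The uniform law plays a similar role in the game of Bell and Cover [23]. We also give a few columns a very large power. Like the subsampling in [8], this recovers enough of the moderately large rows of $E$ to pay for the false detections they cause.

**Theorem 4.3.** *(Sharp spectral term)* For every $\eta\in(0,1)$ there is $C$ with the following property. If $CkL^3\le m\le n/C$, there is a polynomial-time scheme such that, for every $l$ and every instance, w.h.p.

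$$\|\hat X-X_0\|_F^2\le\Big(1-(1-\eta)\frac mn+C\frac km\Big)\|E\|_F^2+(1+\eta)\frac{kL}m\|E\|^2 .$$

*Proof.* First choose $\gamma$ as a small multiple of $\eta$, then $\beta$ small in terms of $\gamma$, and last the constant of the theorem. Thus $1/L$, $RL^2$ and $m/n$ are as small as we wish in terms of $\gamma$ and $\beta$. A constant $C_\beta$ may also depend on $\gamma$. All events below hold w.h.p.

**The scheme.** Compute $\tilde V$ by Lemma 2.2 from $\lceil\gamma m\rceil$ Gaussian rows. The other $m_2$ rows form the matrix $GP^{1/2}$, where $P=\operatorname{diag}(p_i)$ has independent entries. With probability $\alpha=\gamma^3/400$, index $i$ is *boosted* and $p_i=400/\gamma^2$. Otherwise it is *ordinary* and $p_i$ is uniform on $[\gamma,2]$. Thus $1\le\mathbb Ep_i\le1+2\gamma$. Put

$$B=P^{1/2}(V-\tilde V),\qquad Z=\tilde V+P^{-1/2}G^\top GB=V+P^{-1/2}\Omega,$$

$$\theta=\frac2{m_2}\Big(L\|B\|^2+\frac{\|B\|_F^2}\beta\Big).$$

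The decoder knows $GB$. If $GB=0$, it returns $\tilde V$, which then equals $V$ almost surely. Otherwise it computes $\hat\theta$ from the formula for $\theta$, with $GB$ in place of $B$. By (F1) and (F2), $|\hat\theta/\theta-1|\le\gamma$.

Let $T$ consist of the ordinary $i$ with $\sqrt{p_i}\|z^i\|>(1+5\gamma)\hat\theta^{1/2}$ and the boosted $i$ with $\|z^i\|>\frac\gamma2\hat\theta^{1/2}$. Put $F=V-Z_T$. The output is $\hat V=Z_T+\Pi F$, where $\Pi$ projects onto the row space of $A$.

**Step 1: noise.** Let $K$ consist of $\Lambda$, the nonzero rows of $\tilde V$, and all $i$ with $\|v^i\|\ge\gamma\sqrt\theta$. This set does not depend on $G$. Since $\|B\|_F^2\le\beta m\theta$, we have $k\le|K|\le2k+\beta m/\gamma^3\le m/4$. Lemma 2.1 with $u=|K|$ gives

$$\|\Omega_K\|_F^2\le O(\beta)|K|\theta.\tag{5}$$

Put $f=\lceil\beta k\rceil$. Every $J\subset K^c$ of size $f$ has $\|B_J\|_F^2\le400f\theta$. Take $u=(1+\gamma)fL$, which is at least $\log\binom nf+f$. Lemma 2.1 then gives $\|\Omega_J\|_F\le(1+\gamma)\sqrt{f\theta}$ for all such $J$. Hence the set

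$$D=\{i\notin K:\|\omega^i\|>(1+\gamma)\sqrt\theta\}$$

has fewer than $f$ elements, and $\|\Omega_D\|_F^2\le4\beta k\theta$.

No ordinary index outside $K\cup D$ is selected. A selected boosted index outside $K\cup D$ satisfies

$$\|v^i\|\ge\gamma\sqrt\theta/3,\qquad\|\omega^i\|/\sqrt{p_i}\le\gamma\sqrt\theta/10\le\|v^i\|/3.\tag{6}$$

Counting these indices as we counted $K$ gives $|T\cup\Lambda|\le m$.

**Step 2: the boosted rows pay for the noise.** By Chernoff's bound and a sum over $j$, for every $j\ge k$ at least $\alpha j/2$ of the $j$ largest rows of $V$ outside $\Lambda$ are boosted.

Suppose that $|K|\ge4k$. Then at least $|K|/2$ rows outside $\Lambda$ have $\|v^i\|\ge\gamma\sqrt\theta$, and at least $\alpha|K|/4$ of them are boosted. Such a boosted row is selected unless $\|\omega^i\|\ge\sqrt\theta$. By (5), there are at most $\alpha|K|/8$ exceptions. So $\|E_T\|_F^2\ge\alpha\gamma^2|K|\theta/8$. Whether or not $|K|\ge4k$, we conclude that

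$$\|\Omega_{K\cup D}\|_F^2\le C_\gamma\beta\,\big(k\theta+\|E_T\|_F^2\big).\tag{7}$$

**Step 3: missed rows.** Every $i\in K\setminus T$ satisfies one of the following:

- $\|\omega^i\|>\gamma\sqrt\theta$, and then $\|v^i\|\le C_\gamma\|\omega^i\|$;
- $i$ is boosted and $\|v^i\|\le\gamma\sqrt\theta$;
- $i$ is ordinary and $p_i\|v^i\|^2\le(1+7\gamma)^2\theta$.

Put $x_i=\|v^i\|^2$. We claim that, simultaneously for all $t>0$,

$$\sum_{i\in\Lambda\text{ ordinary}}x_i\mathbf 1\{p_ix_i\le t\}\le(1+O(\gamma))\,kt/2 .$$

For fixed $t$, the $k$ terms are independent, are at most $t/\gamma$, and have mean at most $t/(2-\gamma)$. So Hoeffding's inequality applies. The sum is nondecreasing in $t$ and can jump only in the intervals $[\gamma x_i,2x_i]$ with $x_i>0$. A union bound over $C_\gamma k$ powers of $1+\gamma$ therefore proves the claim. It follows that

$$\|S_{T^c}\|_F^2\le(1+O(\gamma))k\theta/2+C_\gamma\|\Omega_K\|_F^2 .$$

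Now $F=E_{T^c}+S_{T^c}-P^{-1/2}\Omega_T$, and the three terms have disjoint supports. By (6) and (7),

$$\|F\|_F^2\le\|E\|_F^2-\tfrac12\|E_T\|_F^2+(1+O(\gamma))\,k\theta/2,\tag{8}$$

$$\|F-E\|_F^2=O\big(\|E_T\|_F^2+k\theta\big).\tag{9}$$

**Step 4: the size of $\theta$.** Let $q$ be the energy of the $k'=\lceil2kL^2\rceil$ largest rows of $E$, and let $E'$ be $E$ with these rows set to zero. The fourth powers of the row norms of $E'$ add up to at most $\|E\|_F^4/k'$. By a second-moment bound and the bounded differences inequality, the Frobenius norm and the absolute trace of $E'^\top(P-\mathbb EP)E'$ are at most $C_\gamma\sqrt{k/k'}\,\|E\|_F^2$. Therefore

$$\|P^{1/2}E'\|^2\le(1+2\gamma)\|E\|^2+\frac{C_\gamma}L\|E\|_F^2,\qquad\|P^{1/2}E\|_F^2\ge(1-\gamma)\|E\|_F^2-q.\tag{10}$$

Lemma 2.2 gives $\|B-P^{1/2}E'\|_F^2\le C_\gamma(q+\frac km\|E\|_F^2+R\|E\|^2)$. Thus $\|B\|_F\le C_\gamma\|E\|_F$ and $k\theta\le C_\beta R\|E\|_F^2$. More precisely,

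$$k\theta/2\le(1+O(\gamma))R\|E\|^2+C_\beta\tfrac km\|E\|_F^2+C_\gamma Rq .$$

An unselected row has $\|v^i\|^2\le C_\gamma(\theta+\|\omega^i\|^2\mathbf 1_{i\in K})$. With (7), this gives

$$q\le2\|E_T\|_F^2+C_\gamma L^2k\theta.\tag{11}$$

Since $RL^2$ is small, $C_\gamma Rq\le\gamma(\|E_T\|_F^2+k\theta)$. Substitution in (8) yields

$$\|F\|_F^2\le\big(1+C_\beta\tfrac km\big)\|E\|_F^2-\tfrac14\|E_T\|_F^2+(1+O(\gamma))R\|E\|^2.\tag{12}$$

**Step 5: projection.** The squared output error is $\|F\|_F^2-\|\Pi F\|_F^2$. If $\|E_T\|_F^2\ge4\frac mn\|E\|_F^2$, then (12) already proves the theorem.

Otherwise, (9) and (11) give $\|F-E\|_F^2\le C_\beta(\frac mn+R)\|E\|_F^2$ and $q\le\gamma\|E\|_F^2$. The matrix $F-E$ has at most $m$ nonzero rows. By (F2) and a union bound, every $m$-column submatrix of $G$ has squared norm $O(\log(en/m))$. Since $(\frac mn+R)\log(en/m)$ is small,

$$\|GP^{1/2}(F-E)\|_F\le\gamma\|E\|_F .$$

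By (F1) and (10), it follows that $\|GP^{1/2}F\|_F\ge(1-O(\gamma))\|E\|_F$. By (F2) and Hoeffding's inequality for $\operatorname{tr}P$, we have $\|GP^{1/2}\|^2\le(1+O(\gamma))n/m$. Hence

$$\|\Pi F\|_F^2\ge\frac{\|GP^{1/2}F\|_F^2}{\|GP^{1/2}\|^2}\ge(1-O(\gamma))\frac mn\|E\|_F^2 .$$

Subtracting this from (12) completes the proof. ∎

## 5. Phase Transition

In this section we consider sequences of parameters with

$$k\to\infty,\qquad\limsup k/n<1,\qquad r\in\{1,\dots,l\},\qquad r=o(n).$$

All statements refer to sufficiently large $k$.

**Corollary 5.1.** *(Optimal ratio at linear sparsity)* Suppose that $k/n\to\varepsilon$, $m/n\to\delta$ and $r\to\infty$, where $0<\varepsilon<\delta<1$. Put

$$\rho^*=\frac{\delta(1-\delta)}{(\delta-\varepsilon)(1-\varepsilon)} .$$

For every constant $g>\rho^*$, a Gaussian matrix with a suitable decoder achieves $\|\hat X-X_0\|_F^2\le g\|E\|_F^2$ w.h.p. on each instance of stable rank at least $r/2$. For $g<\rho^*$, no scheme achieves this on all such instances with probability tending to one.

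*Proof.* Apply Theorems 4.2 and 3.1 with small $\eta$, and use $\|E\|^2\le2\|E\|_F^2/r$. ∎

Fix $\eta\in(0,1/2)$ and put $m_0=\sqrt{kn(1+L/r)}$. In the next two definitions, $c>0$ stays fixed along the sequence.

- We say that $m$ measurements *suffice* if some scheme with at most $m$ rows achieves $\|\hat X-X_0\|_F^2\le(1-cm_0/n)\|E\|_F^2$ w.h.p. on each instance of stable rank at least $r$.
- We say that they *fail* if every scheme with $m$ rows has an instance of stable rank at least $(1-\eta)r$ on which $\|\hat X-X_0\|_F^2>\|E\|_F^2$ with probability at least $c$.

**Theorem 5.2.** *(Square-root law)* There is a constant $C$ such that $m\ge Cm_0$ measurements suffice and $m\le m_0/C$ measurements fail. Moreover, put

$$m_c=\begin{cases}\frac12\big(k+\sqrt{4kn-3k^2}\big)&\text{if }r/L\to\infty,\\[2pt]\sqrt{knL/r}&\text{if }r/L\to0.\end{cases}$$

In both cases, $m\ge(1+\eta)m_c$ measurements suffice and $m\le(1-\eta)m_c$ measurements fail. The schemes run in polynomial time when $k/n$ is below a constant that depends on $\eta$.

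*Proof.* Extra measurements can be ignored, and $m\ge n$ allows exact recovery. So it is enough to consider the boundary values of $m$, with $m<n$.

*The case $r/L\to\infty$.* Here $\rho(m_c)=1$ and $\sqrt{kn}\le m_c\le2\sqrt{kn}$. Theorem 3.1, with a small enough parameter, gives failure below $(1-\eta)m_c$. This argument is valid for every $r$.

For $m=\lceil(1+\eta)m_c\rceil$, apply Theorem 4.1 if $k/n$ is small and Theorem 4.2 otherwise, both with parameter $\eta/4$. The coefficient of $\|E\|_F^2$ is at most

$$\rho((1+\eta/2)m_c)\le1-\frac{\eta m_c}{2n}.$$

The spectral term is at most $C\frac{kL}{mr}\|E\|_F^2=o(m_c/n)\|E\|_F^2$.

*The case $r/L\to0$.* Now $k/n\to0$ and $kL^3\ll m_c\ll n$. Theorem 3.3 with $b=0$ gives failure. Theorem 4.3, with a parameter $\eta'$ much smaller than $\eta$, gives a ratio of at most

$$1-(1-\eta')\frac mn+(1+\eta')\frac{m_c^2}{mn}+C\frac km .$$

At $m=\lceil(1+\eta)m_c\rceil$ the last term is $o(m_c/n)$, so these measurements suffice.

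*General $r$.* For $m\ge Cm_0$, Theorem 4.1 with parameter $1/2$ applies, because $kL\le2\sqrt{kn}$. It gives a ratio of at most

$$1-\frac m{4n}+\frac{4k}m+O\Big(\frac{kL}{mr}\Big),$$

which is small enough when $C$ is large. For failure, use Theorem 3.3 when $L/r$ exceeds a large constant, and Theorem 3.1 otherwise. ∎

For example, at the sparsity ratio $k/n=0.16$ used in [1], the many-vector threshold is $m_c\approx0.455n$. For $l=1$, $W=0$ and $k/n\to0$, the theorem settles the endpoint $\epsilon=0$ of the problem in [8] for vanishing failure probability. The answer is $(1+o(1))\sqrt{kn\log(n/k)}$ measurements.

We now return to a sequence of video frames.

**Corollary 5.3.** *(Recovery without key frames)* Let $k/n\to0$ and $m\ge(1+\eta)\sqrt{knL}$, with $l$ arbitrary. Fix frames satisfying $X_t-X_{t-1}=S_t+N_t$, where $S_t$ has at most $k$ nonzero rows and $\|N_t\|_F\le\sigma$. Start from any fixed $\hat X_0$. Recover each frame with an independent copy of the scheme of Theorem 5.2 for $r=1$, using $W=\hat X_{t-1}$. With probability at least $1-t_{\max}e^{-ck}$, for all $t\le t_{\max}$,

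$$\|\hat X_t-X_t\|_F\le\Big(1-c\sqrt{kL/n}\Big)^t\|\hat X_0-X_0\|_F+C\sigma\sqrt{\frac n{kL}} .$$

*Proof.* The matrix used at time $t$ is independent of $\hat X_{t-1}$. Choose $\Lambda$ to contain the nonzero rows of $S_t$. Then $\|E\|_F\le\|\hat X_{t-1}-X_{t-1}\|_F+\sigma$. Apply Theorem 5.2, take a union bound over $t$, and sum the geometric series. ∎

The lower bounds concern one step with an arbitrary prior error. They do not exclude stable tracking with fewer measurements by other means, such as storing earlier measurements or reusing rows of the sensing matrix.

## 6. Conclusion

When $k$ rows have changed, a reconstruction is guaranteed to improve on inexact prior information only above a square-root threshold, whatever the sensing matrix and decoder. In the sparse limit, measurement vectors with diverse errors lower this threshold from $\sqrt{kn\log(n/k)}$ to $\sqrt{kn}$, and no further within the range $r=o(n)$ studied here. Two questions remain open: the leading constant when $r$ is comparable to $\log(en/k)$, and whether the bound of Theorem 4.2 can be attained in polynomial time.
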